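# Support Stability of Group Lasso by Completing the Square

Claude

*Autonomous unpublished manuscript*

***Abstract*—This note gives a short proof of the support stability theorem of Golbabaee and Peyré. Assume that the design is injective on the block support of the signal and that the identifiability criterion is below one. If the regularization parameter is large compared to the noise and small compared to the signal, then the group Lasso has a unique solution, with the correct block support and an error linear in the noise and the parameter. The proof completes a square and compares an arbitrary minimizer with one explicit vector. It needs no auxiliary optimization problem, duality theorem or limiting argument, and all constants are explicit.**

## I. Group Lasso Estimator

Let $\mathcal B$ be a partition of $\{1,\dots,N\}$ into blocks. We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and set

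$$\|x\|_{1,2}=\sum_{b\in\mathcal B}\|x_b\|\qquad\text{and}\qquad\|x\|_{\infty,2}=\max_{b\in\mathcal B}\|x_b\|.$$

A nonzero signal $x^0\in\mathbb R^N$ is observed through $y=\Phi x^0+w$, with a deterministic design $\Phi\in\mathbb R^{d\times N}$ and noise $w\in\mathbb R^d$. For $\lambda>0$, the group Lasso [2] is the problem

$$(\mathcal P_\lambda(y))\qquad \min_{x\in\mathbb R^N}\ \mathcal F(x),\qquad \mathcal F(x)=\frac12\|y-\Phi x\|^2+\lambda\|x\|_{1,2}.$$

Solutions exist because $\mathcal F$ is continuous and coercive.

## II. Support Stability

*a) Main Result:* Let $I=\{b\in\mathcal B: x^0_b\neq0\}$ be the support of $x^0$, let $|I|$ be its number of blocks, and let $T=\min_{b\in I}\|x_b^0\|$. A subscript on $\Phi$ selects the corresponding columns. When $\Phi_I$ is injective, put $\Phi_I^{+,*}=\Phi_I(\Phi_I^*\Phi_I)^{-1}$ and

$$\mathbf{IC}(x^0)=\|\Phi_{I^c}^*\Phi_I^{+,*}\mathcal N(x^0_I)\|_{\infty,2},\qquad \mathcal N(x_I)=\Big(\frac{x_b}{\|x_b\|}\Big)_{b\in I},$$

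with $\mathbf{IC}(x^0)=0$ if $I^c$ is empty. The constants below involve the smallest singular value $\sigma>0$ of $\Phi_I$ and the quantities

$$\delta=\frac{1-\mathbf{IC}(x^0)}{\|\Phi\|},\qquad M=\frac{\sqrt{|I|}}{\sigma^2}.$$

*Theorem 1 (Golbabaee and Peyré [1], with explicit constants): Let $\Phi_I$ be injective and let $\mathbf{IC}(x^0)<1$. Set $c_I=2/\delta$ and $\tilde c_I=\delta^2/(3M^2)$. Whenever*

$$c_I\|w\|<\lambda<\tilde c_I T,\tag{1}$$

*the problem $\mathcal P_\lambda(y)$ has a unique solution $x^\star$, the support of $x^\star$ is exactly $I$, and*

$$\|x^\star-x^0\|\leqslant \frac{\|w\|}{\sigma}+2M\lambda.\tag{2}$$

The remaining hypothesis in [1], namely $\|w\|/T<\tilde c_I/c_I$, says precisely that the range (1) is nonempty. Taking $\lambda$ proportional to $\|w\|$ in this range gives an error $O(\|w\|)$. For $w=0$, we get $x^\star\to x^0$ as $\lambda\to0^+$. The constants depend on the signal only through $I$ and $\mathbf{IC}(x^0)$. The dependence on $\mathbf{IC}(x^0)$ is also present in the proof of [1], and Section IV shows that it cannot be removed.

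*b) Previous and Related Works:* The case of blocks of size one is due to Fuchs [3]. For general blocks, the criterion appears in Bach's consistency analysis [4] and in the noiseless result of Eldar and Rauhut [5]. The proofs of support stability that we know follow two routes.

The first, taken in [1] and extended to other regularizers in [6], [7], constructs a candidate and then verifies it. One solves the problem restricted to $I$, shows that no block vanishes, and derives an implicit equation for the candidate. One then controls the variation of $\mathcal N$ in that equation, solves the resulting inequalities for $\lambda$, and applies a criterion for global optimality and uniqueness.

The second route, due to Duval and Peyré [8], is the closest to ours. Poon and Peyré [9, Prop. 1] carry it out for the group Lasso, under a weaker injectivity assumption but without explicit thresholds. One passes to the dual problem and identifies $p=\Phi_I^{+,*}\mathcal N(x_I^0)$ as the minimal-norm solution of its limit at $\lambda=0$. A compactness argument shows that the noiseless dual solutions converge to $p$, and nonexpansiveness of projections handles the noise. The rescaled residual is therefore near $p$, which excludes the blocks outside $I$.

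We keep this last observation and replace everything before it by one inequality $\mathcal F(x^\star)\leqslant\mathcal F(z)$, with $z$ explicit. The ingredients are known. The function $R$ below is the Bregman distance used by Burger and Osher [10]. Completing the square and testing at $z=x^0-\lambda v$, where $\Phi^*\Phi v$ is a subgradient at $x^0$, is a device from the theory of convergence rates; see Resmerita [11] and [12, Lemma 2.4 and proof of Thm. 3.2]. The first inequality in (6) is also the Gap Safe sphere of [13], [14] at the pair $(z,p)$. For blocks of size one, $z$ is the noiseless solution of Fuchs. Our contribution is to observe that this single comparison yields all of Theorem 1, although $z$ is in general not a solution.

## III. Proof of the Theorem

Let $v$ vanish outside $I$, with $v_I=(\Phi_I^*\Phi_I)^{-1}\mathcal N(x_I^0)$, and put $p=\Phi v$ and $\eta=\Phi^*p$. By definition,

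$$\|v\|\leqslant M,\qquad \eta_I=\mathcal N(x^0_I),\qquad \|\eta_{I^c}\|_{\infty,2}=\mathbf{IC}(x^0).$$

Every block of $\eta$ thus has norm at most one, so $R(x)=\|x\|_{1,2}-\langle\eta,x\rangle$ is nonnegative. Since $\delta\leqslant1/\|\Phi\|\leqslant1/\sigma$, we also have

$$\delta^2\leqslant\delta/\sigma\leqslant M.\tag{3}$$

*a) The Comparison:* Completing the square gives, for all $x$,

$$2\mathcal F(x)=\|y-\Phi x-\lambda p\|^2+2\lambda R(x)+K,\tag{4}$$

where $K=2\lambda\langle p,y\rangle-\lambda^2\|p\|^2$ does not depend on $x$.

Take $z=x^0-\lambda v$. It vanishes outside $I$ and satisfies $y-\Phi z-\lambda p=w$. For $b\in I$, the inequality $2st\leqslant s^2+t^2$ gives

$$2\|x_b^0\|\big(\|z_b\|-\langle\eta_b,z_b\rangle\big)\leqslant\|x^0_b\|^2+\|z_b\|^2-2\langle x_b^0,z_b\rangle=\lambda^2\|v_b\|^2.\tag{5}$$

Dividing by $\|x_b^0\|\geqslant T$ and summing, we get $2R(z)\leqslant\lambda^2M^2/T$.

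Now let $x^\star$ be any solution, with residual $r=y-\Phi x^\star$. Since $\mathcal F(x^\star)\leqslant\mathcal F(z)$ and $R(x^\star)\geqslant0$, (4) and (1) yield

$$\|r-\lambda p\|^2\leqslant\|w\|^2+2\lambda R(z)\leqslant\frac{\lambda^2\delta^2}{4}+\frac{\lambda^2\delta^2}{3}<\lambda^2\delta^2.\tag{6}$$

*b) Blocks Outside $I$ and Uniqueness:* If $x_b^\star\neq0$, then $\mathcal F$ is differentiable in the block $x_b$ at $x^\star$, so $\Phi_b^*r=\lambda x_b^\star/\|x_b^\star\|$ has norm $\lambda$. For $b\notin I$, however, (6) gives

$$\|\Phi_b^*r\|\leqslant\lambda\|\eta_b\|+\|\Phi\|\,\|r-\lambda p\|<\lambda\,\mathbf{IC}(x^0)+\lambda\delta\|\Phi\|=\lambda.$$

Hence every solution lies in the subspace $\{x:x_{I^c}=0\}$. There $\mathcal F$ is strictly convex, because $\Phi_I$ is injective, so the solution is unique.

*c) Error Bound and Blocks in $I$:* The vector $x^\star-z$ vanishes outside $I$, and $\Phi(x^\star-z)=w-(r-\lambda p)$. By (6) and (3),

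$$\|x^\star-x^0\|\leqslant\|x^\star-z\|+\lambda\|v\|\leqslant\frac{\|w\|+\lambda\delta}{\sigma}+M\lambda\leqslant\frac{\|w\|}{\sigma}+2M\lambda,$$

which is (2). By (1) and (3), the right-hand side is at most $3M\lambda<\delta^2T/M\leqslant T$. Therefore $x_b^\star\neq0$ for every $b\in I$. ∎

## IV. Remarks on the Constants

Neither remark is needed for Theorem 1.

*a) The Lower Threshold:* The factor $1/(1-\mathbf{IC}(x^0))$ in $c_I$ is necessary in general. Let $\Phi\in\mathbb R^{3\times3}$ have columns $e_1$, $e_2$, $e_1+e_3$, with blocks $\{1,2\}$ and $\{3\}$. Take $x^0=T(\cos\theta,\sin\theta,0)$ with $0<\theta<\pi/2$, and $w=\varepsilon e_3$ with $\varepsilon>0$. Then $\mathbf{IC}(x^0)=\cos\theta$.

For $\lambda<T$, a solution supported on $I$ must equal $(1-\lambda/T)x^0$. Optimality in the third coordinate then requires $\lambda\cos\theta+\varepsilon\leqslant\lambda$. Taking $\varepsilon$ small shows that any valid $c_I$ is at least $1/(1-\mathbf{IC}(x^0))$, while $\Phi$ and $I$ stay fixed.

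*b) The Upper Threshold:* Our $\tilde c_I$ is quadratic in $1-\mathbf{IC}(x^0)$, whereas the inequalities in [1] lead to a linear dependence. The same comparison recovers this: *Theorem 1 also holds with $\tilde c_I=\delta\sigma/(8M)$.*

Indeed, we then have $M\lambda<T/8$, so $z$ has support $I$ and we may set $q=\Phi_I^{+,*}\mathcal N(z_I)$. For nonzero vectors $a,a'$, the triangle inequality through $a/\|a'\|$ gives

$$\Big\|\frac{a}{\|a\|}-\frac{a'}{\|a'\|}\Big\|\leqslant\frac{2\|a-a'\|}{\|a'\|}.$$

Applied blockwise, this shows that $\|q-p\|\leqslant2M\lambda/(\sigma T)<\delta/4$. Together with $\Phi_I^*q=\mathcal N(z_I)$, it follows that $\|\Phi^*q\|_{\infty,2}\leqslant1$.

Now use (4) with $q$ and $\Phi^*q$ in place of $p$ and $\eta$. The new function $R$ is nonnegative and vanishes at $z$, so $\|r-\lambda q\|\leqslant\|w+\lambda(p-q)\|$. Consequently

$$\|r-\lambda p\|\leqslant\|w\|+2\lambda\|p-q\|<\lambda\delta.$$

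This is the conclusion of (6). Since $3M\lambda<T$ still holds, parts b) and c) of Section III finish the proof.
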